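# Selective data editing with an unedited past: a score function and an approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multistage stochastic optimization problems in which the available information depends on earlier decisions. Unreliable reports on a process with known law arrive free of charge, and true values can be bought at a fixed cost. Suppose that a purchase reveals a Markov state of the process, or its whole past. We prove that a threshold on the accumulated conditional variance costs at most twice the optimum. If the process can be simulated conditionally and its conditional variances evaluated, the factor drops to $1+\varepsilon$, with an average of $f(\varepsilon)T$ simulated trajectories per period. Here $T$ is the horizon, and the very large constant $f(\varepsilon)$ does not depend on the process. We apply these results to the selective editing of repeated surveys with independent units, without assuming that past data are free of errors. Workload and error constraints are met in expectation, up to essentially the same factors.

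**Keywords:** Multistage Stochastic Programming; Decision-Dependent Information; Selective Editing; Score Function

**AMS Subject Classification:** 90C15; 90C40; 68W25

## 1 Introduction

Suppose that a quantity evolves at random, that we receive an unreliable report on it in every period, and that we may pay to learn its true value. If the true past were disclosed at the end of each period, the periods could be treated separately: we would pay whenever the expected loss exceeded the price. When only purchased values are disclosed, each decision changes the information available for all later ones.

This is the situation in a repeated survey. Arbués, González and Revilla [1] formulate selective editing as minimization of the expected workload under constraints on the expected squared error. For their linear problem they show that a threshold on a conditional second moment is optimal. They assume, however, that the true values of previous periods are known. Selective editing itself rules this out: in their case study, a few hundred questionnaires or fewer are edited each month, out of about 13,500.

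We drop that assumption and compare with the best of all adaptive strategies. The results are the following.

- A fixed threshold on the current score can be worse than the optimum by an arbitrarily large factor (proposition 2).
- A threshold on the score *accumulated since the last edit* is within a factor 2 when an edit reveals the state of the process. The factor is $d+1$ when $d$ consecutive edits are needed to reveal it (theorem 1).
- When one edit reveals the state, and conditional simulation and scores are available, the optimum can be approached within any factor $1+\varepsilon$. The number of simulations per period is linear in the horizon and independent of the state space (theorem 2).

The last statement is the main result. It requires no stationarity, mixing, discounting or normality.

Earlier guarantees for costly observation concern special models. Krause and Guestrin [11] solve finite-state chains, with any free data given in advance. Dance and Silander [3] solve scalar linear Gaussian systems. Constant factors are known for a Gaussian random walk [8] and for a reward problem with two-state chains [7]. In these models the uncertainty evolves deterministically between purchases. In editing it does not, since a surprising report makes a unit suspect. The problem is thus a partially observed control problem, and general problems of that type are hard to approximate [13].

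Among simulation methods, sparse sampling [10] needs an effort exponential in the horizon. The closest result we know is that of Goldberg and Chen [6] for optimal stopping with exogenous information. Their effort is polynomial in the horizon, with a degree that depends on the accuracy. Here there may be as many purchases as periods, and each changes the information.

Several ingredients are borrowed. Accumulating a cost until it equals a price is the rent-or-buy principle [9], used for acknowledgments in [4] and for stochastic inventories in [12]. We also use the idea of policy improvement, the sampling tree of [10] and multiplicative weights [5]. The new steps are a comparison between strategies that hold different information, and a decomposition of time on which improvement contracts at a rate independent of the process.

Section 2 states the problem and section 3 treats the accumulated score. Sections 4 and 5 prove the main result. Section 6 returns to selective editing, and section 7 concludes.

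## 2 The general problem

Let $(X_t,Y_t)$, $t=1,\dots,T$, be a process with known law and values in standard Borel spaces. Let $z_t$ be a square-integrable random vector determined by $X_t$ and $Y_1,\dots,Y_t$.

In period $t$ we observe the report $Y_t$ and choose $a_t\in\{0,1\}$.

- If $a_t=1$, we *edit*: we pay 1, observe $X_t$ and suffer no loss.
- If $a_t=0$, we estimate $z_t$ by its conditional mean and lose the squared Euclidean error.

A *strategy* chooses $a_t$ from the reports so far, the values previously revealed and an independent random seed. Write $\ell_t^a$ for its realized loss. The *score* $\delta_t$ is the trace of the conditional covariance of $z_t$ just before the decision. Our problem is

$$[P]\qquad \min_a\ J(a)=\mathbf E\sum_t(a_t+\ell_t^a)=\mathbf E\sum_t\big(a_t+(1-a_t)\delta_t\big),$$

and $J^*$ denotes its value.

For a set $E$ of periods, put $X_E=(X_u)_{u\in E}$. The event that exactly the periods in $E$ have been revealed is determined by the seed, the reports and $X_E$. On that event, therefore, the conditional law of the process is its law given the reports and $X_E$. We use this fact throughout.

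**Assumption 1.** *There is an integer $d\ge1$ such that, for every $s$, the future $(X_t,Y_t)_{t>s}$ is conditionally independent of $X_1,\dots,X_s$, given $Y_1,\dots,Y_s$ and the values $X_u$ with $s-d<u\le s$.*

This holds with $d=1$ for a hidden Markov model with state $X_t$. It also holds with $d=1$ for any process if an edit discloses the whole past, because the past can be included in $X_t$.

**Assumption 2.** *Given $Y_1,\dots,Y_t$ and $X_E$, with $E\subset\{1,\dots,t\}$, we can draw a complete trajectory from the conditional law, and evaluate the conditional variances of the coordinates of $z_t$.*

For a finite hidden Markov model both operations take polynomial time.

## 3 The accumulated score

**Definition 1.** *The accumulated score rule works in cycles, the first of which starts at $s=0$. The waiting time of a cycle that starts at $s$ is $\{s+1,\dots,t\}$, where $t$ is the first period with $\delta_{s+1}+\dots+\delta_t>1$, or $T$ if there is none. Let $A$ be the sum of the scores over the waiting time. If $A>1$, the rule edits periods $t,\dots,t+d-1$, as far as the horizon allows, and the next cycle starts at $t+d-1$.*

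A competing strategy sees different values, so its scores cannot be compared with ours path by path. We compare them after pooling the information of both.

**Lemma 1.** *Let assumption 1 hold and let $b$ be any strategy. Let $\rho$ be a random time that is either $T+1$ or a period edited by $b$. Suppose that $b$ knows at the end of each period $t$ whether $\rho\le t$. Then*

$$\mathbf E\sum_{\text{cycles starting before }\rho}\min(1,A)\ \le\ \mathbf E\sum_{t\le\min(\rho,T)}(b_t+\ell^b_t).$$

*Proof.* Run the rule and $b$ on the same trajectory, and let $\delta_t$ be the scores of the rule. Let $\mathcal H_t$ be generated by the information of the rule before its decision at $t$ and that of $b$ after its decision at $t$. Let $H_t\in\mathcal H_t$ be the event that $t$ lies in the waiting time of a cycle starting at some $s<\rho$, and that $b$ edits none of $s+1,\dots,t$. On $H_t$ we have $t<\rho$.

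On $H_t$, every value revealed in $\mathcal H_t$ has index at most $s$. Moreover, either $s=0$ or the rule has edited the $d$ periods ending at $s$. By assumption 1, the conditional covariance of $z_t$ given $\mathcal H_t$ has trace $\delta_t$ on this event. The estimate of $b$ is $\mathcal H_t$-measurable, so

$$\mathbf E[\delta_t1_{H_t}]\le\mathbf E[\ell^b_t1_{H_t}].\tag{1}$$

Now take a cycle starting before $\rho$. If $b$ edits during its waiting time, the first such edit occurs no later than $\rho$. Otherwise $H_t$ holds throughout the waiting time. Waiting times are disjoint, hence

$$\sum_{\text{cycles starting before }\rho}\min(1,A)\le\sum_{t\le\min(\rho,T)}b_t+\sum_t\delta_t1_{H_t}.$$

Take expectations and apply (1). □

**Theorem 1.** *Under assumption 1, the accumulated score rule has expected cost at most $(d+1)J^*$.*

*Proof.* A cycle with $A>1$ has at most $d$ edits, and its unedited scores sum to at most 1. A cycle with $A\le1$ costs $A$. Either way the cost is at most $(d+1)\min(1,A)$. Apply lemma 1 with $\rho=T+1$. □

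For $d=1$ the factor 2 is attained. Take an unknown constant with variance $1/k$, uninformative reports and $T=k+1$. The rule pays 2, whereas editing at once costs 1.

## 4 Nearly optimal strategies

In this section and the next, $d=1$.

The difficulty can be described informally. An edit may uncover a rare regime that lasts a long time. Whether the edit is worthwhile then depends on the optimal cost of that regime, which may contain rare regimes of its own. So we cannot simply discard what lies beyond a fixed number of edits. We shall instead optimize a bounded number of edits, leave the remainder to a strategy already constructed, and iterate.

We may assume that an edit reveals the entire past. To see this, after each edit draw the skipped values of $X$ from their conditional law, given the reports, the new value and the history completed at the previous edit. By assumption 1, the skipped values are conditionally independent of the future, and no decision has depended on them. Substituting the draws therefore preserves the joint law of trajectory and decisions. It also preserves the scores, which depend only on the reports and the last edited value. Thus any strategy for the more informative problem can be run in $[P]$ at the same expected cost.

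### 4.1 Subproblems and checkpoints

Put $\mathcal F_s=\sigma(X_u,Y_u:u\le s)$ and $\mathcal G_{s,t}=\mathcal F_s\vee\sigma(Y_1,\dots,Y_t)$. Let $\delta_{s,t}$ be the score given $\mathcal G_{s,t}$. Period $T+1$ carries no new information. Unless otherwise stated, stopping times refer to $(\mathcal F_t)$.

A random time $\rho>s$ is *visible from $s$* if $\{\rho\le t\}\in\mathcal G_{s,t}$ for all $t>s$. It is then also visible from every later time that precedes it. When $s$ is a stopping time, these notions are understood conditionally on $\mathcal F_s$.

Let $\zeta\le T+1$ be visible from $\sigma$. The *subproblem* $(\sigma,\zeta)$ consists of the periods $\sigma<t<\zeta$, with $\mathcal F_\sigma$ known at the start. Conditionally on $\mathcal F_\sigma$, it is an instance of $[P]$ with $z_t$ replaced by $z_t1_{\{t<\zeta\}}$. Its value is denoted by $J^*(\sigma,\zeta)$. The original problem is $(0,T+1)$.

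Fix a subproblem. A *phase* goes from a time $s$ at which $\mathcal F_s$ is known to a time $\rho\le\zeta$ visible from $s$. Its only edit is at $\rho$, and is omitted if $\rho=\zeta$. Its cost is

$$\kappa(s,\rho)=\sum_{s<t<\rho}\delta_{s,t}+1_{\{\rho<\zeta\}}.$$

Put $V_s=J^*(s,\zeta)$ for $s<\zeta$, and $V_s=0$ otherwise. Every strategy is a succession of phases, so backward induction gives

$$V_s=\min_\rho\mathbf E[\kappa(s,\rho)+V_\rho\mid\mathcal F_s]\qquad(s<\zeta).\tag{2}$$

The minimum is attained, since this is a stopping problem with finite horizon.

**Lemma 2.** *The process $V$ is a supermartingale. If $\rho\le\zeta$ is visible from $s$, then*

$$J^*(s,\rho)\le\mathbf E[V_s-V_\rho\mid\mathcal F_s]\le\mathbf E[\kappa(s,\rho)\mid\mathcal F_s].$$

*Proof.* The second inequality follows from (2). Let $b$ be optimal for $(s,\zeta)$, and let $\rho\in[s,\zeta]$ be any stopping time. A strategy that starts at $\rho$ knowing $\mathcal F_\rho$ can copy the edits of $b$, and has at least the same information. Hence

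$$V_\rho\le\mathbf E\Big[\sum_{\rho<t<\zeta}(b_t+\ell_t^b)\Bigm|\mathcal F_\rho\Big].\tag{3}$$

It follows that $\mathbf E[V_s-V_\rho\mid\mathcal F_s]$ is at least the expected cost of $b$ in the periods $s<t<\rho$. That cost is nonnegative, which proves the first claim. If $\rho$ is visible from $s$, it is at least $J^*(s,\rho)$. □

Fix an integer $L\ge2$, and set

$$n=L^2,\qquad K=L(L+1),\qquad B=(L+1)(n^K+L).$$

For $s<\zeta$ and $1\le i\le n$, define the *checkpoint* $t_i(s)$ as the first $t<\zeta$ with $\sum_{s<u\le t}\delta_{s,u}>i/L$, or $\zeta$ if there is none. Put $t_i(\zeta)=\zeta$.

A *restricted phase* ends at a checkpoint. At each checkpoint before $\zeta$ it decides whether to edit, and at $t_n(s)$ it must end. Its cost never exceeds $L+1$.

**Lemma 3.** *From every $s<\zeta$ there is a restricted phase, with end $\rho$, such that*

$$(1-1/L)\,\mathbf E[\kappa(s,\rho)\mid\mathcal F_s]\le\mathbf E[V_s-V_\rho\mid\mathcal F_s].$$

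*Proof.* Condition on $\mathcal F_s$ and let $\rho^*$ attain (2). Let $\rho$ be the first checkpoint at or after $\rho^*$, or $t_n(s)$ if there is none. Put

$$R=\kappa(s,\rho)+V_\rho-\kappa(s,\rho^*)-V_{\rho^*}.$$

We must show that $\mathbf ER\le\mathbf E\kappa(s,\rho)/L$.

On $\{\rho^*\le\rho\}$, the scores of the periods $\rho^*\le t<\rho$ sum to at most $1/L$. If $\rho^*<\rho=\zeta$, an edit is saved. Therefore

$$\kappa(s,\rho)-\kappa(s,\rho^*)\le 1_{\{\rho<\zeta\}}/L\le\kappa(s,\rho)/L.$$

By the supermartingale property, $V_\rho-V_{\rho^*}$ has nonpositive expectation over this event.

The event $H=\{\rho<\rho^*\}$ is known at time $\rho$ to the optimal strategy, which then pays $\delta_{s,\rho}$ instead of 1. Applying (3) to its later costs gives $\mathbf E[R1_H]\le\mathbf E[(1-\delta_{s,\rho})1_H]$. On $H$ we have $\rho=t_n(s)<\zeta$, so $\kappa(s,\rho)>L+1-\delta_{s,\rho}$. Thus either $1-\delta_{s,\rho}\le0$ or $\kappa(s,\rho)>L$. In both cases $1-\delta_{s,\rho}\le\kappa(s,\rho)/L$. □

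### 4.2 Blocks

Consider a subproblem $(\sigma,\zeta)$. Expectations and probabilities are now conditional on $\mathcal F_\sigma$. Define

$$\tau_0=\sigma,\qquad\tau_{i+1}=t_L(\tau_i),\qquad\tau=\tau_L.$$

The times $\tau_1,\dots,\tau_L$ are the first $L$ edits of the accumulated score rule, truncated at $\zeta$.

A *plan* performs restricted phases from $\sigma$. It stops after $K$ phases, or as soon as a phase ends at or after $\tau$. It can check the latter condition because each edit reveals the past.

The possible courses of a plan are indexed by words $\alpha$ of length at most $K$ over $\{1,\dots,n\}$. Put $s_\emptyset=\sigma$, and

$$s_{\alpha i}=\begin{cases}t_i(s_\alpha)&\text{if }s_\alpha<\tau,\\ s_\alpha&\text{otherwise.}\end{cases}$$

Every plan ends at some $s_\alpha$ with $|\alpha|=K$. Hence it ends no later than the stopping time

$$\theta=\max\big(\{\tau\}\cup\{t_n(s_\alpha):|\alpha|<K,\ s_\alpha<\tau\}\big).$$

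We call $(\sigma,\theta]$ the first *block* of the subproblem. If $\theta<\zeta$, the remaining blocks are those of $(\theta,\zeta)$. The blocks depend on the trajectory, but not on the strategy.

The times $\tau_1,\dots,\tau_L,\theta$ are the *markers*. For a stopping time $\rho\in[\sigma,\theta]$, they cut $(\rho,\theta]$ into at most $L+1$ nonempty intervals, called the *pieces after $\rho$*.

The end of each piece is visible from its start. For a piece ending at $\tau_i$, this holds because $\tau_i$ is visible from $\tau_{i-1}$. For a piece starting at or after $\tau$, all the times $s_\alpha<\tau$ are already known, and each $t_n(s_\alpha)$ is visible from $s_\alpha$. Thus every piece defines a subproblem.

For stopping times $\rho\le\rho'$ write $D(\rho,\rho')=\mathbf E[V_\rho-V_{\rho'}]$, and put $D=D(\sigma,\theta)$. By lemma 2,

$$\mathbf E\sum_{\text{pieces }(s,s']\text{ after }\rho}J^*(s,s')\le D(\rho,\theta)\le D.\tag{4}$$

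Finally, let $\Gamma=\{t_1(\sigma)<\zeta\}$. Outside $\Gamma$, every plan is a single phase ending at $\zeta$, and all markers equal $\zeta$.

**Lemma 4.** *We have $D\le B$ and $P(\Gamma)\le2LD$. Moreover, there is a plan, with end $\rho$ and expected cost $C$, such that:*

*i) $(1-1/L)C\le D(\sigma,\rho)$;*

*ii) the expected number of markers strictly between $\rho$ and $\zeta$ is at most $2C/L$;*

*iii) $D\le2(1+BL)\,D(\sigma,\rho)$.*

*Proof.* Use the phases of lemma 3. Summing its inequality proves i). In particular, $C\le2D(\sigma,\rho)\le2D$.

If $\rho<\tau$, the plan has made $K$ edits, so $K\,P(\rho<\tau)\le C$. If $\tau\le\rho$ and $\tau<\zeta$, the accumulated score rule has $L$ cycles with $A>1$ that start before $\rho$. Apply lemma 1 to the subproblem, replacing $\rho$ by $T+1$ when $\rho=\zeta$. It gives $L\,P(\tau\le\rho,\ \tau<\zeta)\le C$. In the first case at most $L+1$ markers remain, and in the second at most one. In all other cases none lies strictly between $\rho$ and $\zeta$. Since $K=L(L+1)$, this proves ii).

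Put $m_t=V_{t-1}-\mathbf E[V_t\mid\mathcal F_{t-1}]\ge0$. Then $D(\rho,\rho')=\mathbf E\sum_{\rho<t\le\rho'}m_t$, so $D$ is subadditive under coverings. The block is covered by the intervals

$$(s_\alpha,s_{\alpha n}]\quad(|\alpha|<K),\qquad(\tau_i,\tau_{i+1}]\quad(1\le i<L).$$

There are at most $n^K+L$ of them, and each is empty or a restricted phase. Lemma 2 bounds $D$ by the expected sum of their costs, which is at most $B$.

Outside $\Gamma$, only the interval starting at $\sigma$ is nonempty, and its cost is that of the plan. Hence also $D\le C+B\,P(\Gamma)$.

On $\Gamma$, the plan either edits at $t_1(\sigma)$ or pays scores exceeding $1/L$. Thus $P(\Gamma)\le LC\le2LD$. It follows that $D\le(1+BL)C$, which gives iii). □

### 4.3 Improvement

We define strategies $S_0,S_1,\dots$ for the first block of any subproblem. Each ends with an edit at $\theta$ if $\theta<\zeta$. It can therefore be *applied to a whole subproblem* by using it on successive blocks.

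- $S_0$ uses the accumulated score rule in each piece after $\sigma$, and edits at the markers before $\zeta$.
- $S_{j+1}$ first executes a plan. It then applies $S_j$ to each piece after the end of the plan, and edits at the remaining markers before $\zeta$. The plan is chosen to minimize the total expected cost.

Let $c_j$ be the conditional expected cost of $S_j$ on the block. Define

$$r_\infty=\frac{L+2}{L-1},\qquad r_0=2+2L(L+1),\qquad r_{j+1}=r_j-\frac{r_j-r_\infty}{2(1+BL)}.$$

The sequence $r_j$ decreases to $r_\infty$ at a rate that depends only on $L$.

**Proposition 1.** *For every subproblem, $c_j\le r_jD$. Applying $S_j$ to the whole subproblem costs at most $r_jJ^*(\sigma,\zeta)$ in expectation.*

*Proof.* The second claim follows from the first, because the decrements of $V$ over successive blocks sum to $V_\sigma$.

By theorem 1, (4) and lemma 4, $c_0\le2D+(L+1)P(\Gamma)\le r_0D$.

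Suppose both claims hold for $j$ and every subproblem. Bound $c_{j+1}$ using the plan of lemma 4. The plan and the marker edits together cost at most

$$(1+2/L)C\le r_\infty D(\sigma,\rho).$$

By induction and (4), the pieces cost at most $r_jD(\rho,\theta)$. Therefore

$$c_{j+1}\le r_jD-(r_j-r_\infty)D(\sigma,\rho)\le r_{j+1}D,$$

where the last step is lemma 4 iii). □

## 5 Simulation

It remains to compute the plans. Each involves boundedly many decisions, but a rare trajectory may carry a cost of order $T$. Direct nested sampling would multiply the effort by a power of $T$ at every level. We avoid this by a change of measure.

Fix a block. For a word $\alpha$ of length $K$, consider the pieces after $s_\alpha$, each as a subproblem. Call their blocks the *inner blocks* of $\alpha$, and let $N_\alpha$ be their number. Put

$$W=1+\sum_{|\alpha|=K}N_\alpha.$$

This weight can be computed from the scores $\delta_{s,t}$ of one trajectory, without solving any optimization problem.

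In any subproblem, the event $\Gamma$ occurs for every block except possibly the last. By lemma 4 and telescoping, the expected number of blocks is at most one plus $2L$ times the value of the subproblem. There are no pieces after $s_\alpha$ outside $\Gamma$, so (4) gives

$$\mathbf EN_\alpha\le(L+1)P(\Gamma)+2LD.$$

Using lemma 4 again, there is a constant $G$, depending only on $L$, such that

$$1\le W\le GT,\qquad\mathbf EW\le G,\qquad\mathbf E[W1_\Gamma]\le GD.\tag{5}$$

The plan of $S_{j+1}$ minimizes the expectation of

$$g=\text{cost of the plan}+\text{number of marker edits}+\sum_{I}c_j(I),\tag{6}$$

where $I$ ranges over the inner blocks of the word selected. The payoff $g$ is a function of that word and the trajectory. Since $c_j(I)\le r_0B$, we may enlarge $G$ so that $0\le g\le GW$ for every $j$.

A plan makes at most $Kn$ binary decisions. A *node* $v$ records the decisions made and the information held at one of them. We add a root with information $\mathcal F_\sigma$ and a single action. After the last decision we add a terminal node that contains the whole trajectory.

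Let $Q(v,a)$ be the least conditional expectation of $g$ after taking action $a$ at $v$. Define

$$q(v,a)=\frac{Q(v,a)}{\mathbf E[W\mid v]},\qquad q(v)=\min_aq(v,a),$$

with $q=g/W$ at terminal nodes. These numbers lie in $[0,G]$. If $v'$ is the node that follows action $a$, the tower property gives

$$q(v,a)=\frac{\mathbf E[W\,q(v')\mid v]}{\mathbf E[W\mid v]}.\tag{7}$$

**Lemma 5.** *Let assumption 2 hold. For every $j$ and $\xi>0$, the value $c_j$ can be estimated with mean absolute error at most $\xi$. For $j\ge1$, the same holds for each $q(v,a)$ of the plan of $S_j$. The expected number of simulated trajectories is at most $T$ times a constant depending only on $L$, $j$ and $\xi$.*

*Proof.* The cost of $S_0$, measured with scores, lies in $[0,T]$ and has mean at most $r_0B$. Its variance is at most $r_0BT$. An average over $\lceil r_0BT/\xi^2\rceil$ trajectories therefore estimates $c_0$ as required.

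Suppose that $c_j$ can be estimated with any prescribed error $\xi'$, and consider the plan of $S_{j+1}$. Fix an integer $k$.

At a terminal node, estimate the sum in (6), if nonempty, by choosing $k$ inner blocks uniformly with replacement and estimating their values recursively. There are at most $W$ inner blocks. The resulting estimate of $g/W$ has mean absolute error at most $\xi'+r_0B/\sqrt k$.

At any other node, use (7). For each action, draw $k$ trajectories from the conditional law weighted by $W$. Estimate $q(v')$ recursively for each, and average. Weighted draws are obtained by accepting an ordinary conditional draw with probability $W/(GT)$. By (5), this takes at most $GT$ trials on average.

If the errors at the next nodes are at most $e$, the error in $q(v,a)$ is at most $e+G/\sqrt k$. The error in $q(v)$ is at most twice that. The depth is at most $Kn+1$, so any required accuracy is reached by choosing $k$ and $\xi'$ in terms of that accuracy and $L$. The numbers of weighted draws and of recursive estimates of $c_j$ are then independent of $T$.

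Finally, $c_{j+1}=\mathbf EW\cdot q(\text{root})$. Both factors lie in $[0,G]$, and we truncate their estimates to this interval. By (5), $W$ has variance at most $G^2T$, so its mean also requires only a constant multiple of $T$ trajectories. □

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $f(\varepsilon)$ with the following property. If assumption 1 holds with $d=1$ and assumption 2 holds, there is a strategy with*

$$J\le(1+\varepsilon)J^*$$

*that simulates at most $f(\varepsilon)T$ trajectories per period on average. Each trajectory requires at most $T^2$ score evaluations and $f(\varepsilon)T^{O(1)}$ arithmetic operations, with an absolute exponent.*

*Proof.* Choose an integer $L\ge\max(2,1+5/\varepsilon)$, and then $h\ge1$ with $r_h\le r_\infty+1/L$.

Put $\tilde S_0=S_0$. Let $\tilde S_j$ act like $S_j$, except that it uses $\tilde S_{j-1}$ in the pieces and chooses each action by minimizing fresh estimates of $q(v,a)$ with error $\xi$. Write $\tilde c_j$ for its expected cost on a block.

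At a decision node $v$, the chosen value of $Q(v,a)$ exceeds the minimum by at most $2\xi\,\mathbf E[W\mid v]$ in expectation. Decisions occur only on $\Gamma$, and there are at most $Kn$ of them. By (5), the expectation of (6) under the computed plan exceeds its minimum by at most

$$2\xi Kn\,\mathbf E[W1_\Gamma]\le2\xi KnG\,D.$$

Choose $\xi$ so that the last coefficient is $1/(hL)$. We claim that, for every subproblem,

$$\tilde c_j\le c_j+\frac{j}{hL}D.$$

This is clear for $j=0$. If it holds for $j-1$, then telescoping within each piece and (4) show that replacing $S_{j-1}$ by $\tilde S_{j-1}$ adds at most $(j-1)D/(hL)$. The errors of the plan add at most $D/(hL)$, which proves the claim.

Now apply $\tilde S_h$ to $(0,T+1)$. By proposition 1, its cost is at most $(r_\infty+2/L)J^*\le(1+\varepsilon)J^*$.

In any period at most one plan makes decisions, and it makes at most $n$. Lemma 5 therefore gives the bound on simulations. All checkpoints, markers and blocks of a trajectory are computed from its table of scores, which gives the remaining bounds. □

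## 6 The selective editing problem

Consider $N$ independent units, each satisfying assumptions 1 and 2. For unit $i$, $Y^i_t$ is the questionnaire received and $X^i_t$ is what an edit discloses. The statistics are totals $\sum_iz_t^{ik}$, $k=1,\dots,p$, where $z_t^{ik}$ is a square-integrable weighted sum of the true values of unit $i$.

A strategy may use the information on all units. Given that information, the units remain independent, by the fact noted in section 2. The least mean squared error of statistic $k$ in period $t$ is attained by the conditional mean, and equals

$$e_{kt}(a)=\sum_i\mathbf E\operatorname{Var}(z_t^{ik}\mid\text{information at the end of period }t).$$

Given coefficients $\beta^l_{kt}\ge0$, the problem is

$$[P_E]\qquad\min_a\ \mathbf E\sum_{i,t}a^i_t\qquad\text{s.t.}\quad g_l(a)=\sum_{k,t}\beta^l_{kt}e_{kt}(a)\le1,\quad l=1,\dots,m.$$

This includes a separate bound for each statistic and period, as well as bounds on time averages.

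Among the models of [1, section 8], the random walk satisfies assumption 1 with $d=1$, even if an edit discloses only the current value. The seasonal random walk splits into twelve such processes. The model with both differences has $d=13$. Any model has $d=1$ if contacting the respondent also settles the earlier figures.

### 6.1 Expectation constraints

For multipliers $\lambda_{kt}\ge0$, the Lagrangian is the expected workload plus $\sum_{k,t}\lambda_{kt}e_{kt}$. It is a sum of $N$ instances of $[P]$, with $z_t=(\sqrt{\lambda_{kt}}\,z_t^{ik})_k$. For each unit, the other units act as an independent seed. Thus treating the units separately by theorem 1 or 2 approximates the minimum over all joint strategies within the same factor.

In particular, the rule of theorem 1 selects unit $i$ at time $t$ when

$$\sum_{u=s+1}^{t}\sum_k\lambda_{ku}\operatorname{Var}(z_u^{ik}\mid\text{information before editing at }u)>1,$$

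where $s$ is its last edited period. As in [1], local scores are combined linearly and the threshold is 1. The difference lies in the sum over time.

**Theorem 3.** *Let $0<\varepsilon\le1/2$. Suppose we are given $w\ge1$ such that some feasible strategy for $[P_E]$ has expected workload at most $w$. Use either the rule of theorem 1, with $r=d+1$, or, if $d=1$, the strategy of theorem 2, with $r=1+\varepsilon$. A number of simulated runs polynomial in $N,T,m,1/\varepsilon$ yields a random choice of multipliers for which*

$$\mathbf E\sum_{i,t}a_t^i\le(1+3\varepsilon)rw,\qquad g_l(a)\le(1+3\varepsilon)r\quad(l=1,\dots,m).$$

*The expectations include this random choice.*

*Proof.* Let $g_0$ be the expected workload divided by $w$. For a probability vector $\nu$ on $\{0,\dots,m\}$, put

$$\mu_l=(1-\varepsilon)\nu_l+\frac{\varepsilon}{m+1},\qquad\lambda_{kt}=\frac{w}{\mu_0}\sum_{l\ge1}\mu_l\beta^l_{kt}.$$

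The Lagrangian equals $(w/\mu_0)\sum_l\mu_lg_l$. Comparison with the feasible strategy shows that our strategy $a(\nu)$ satisfies $\sum_l\mu_lg_l(a(\nu))\le r$.

A simulated run gives an unbiased estimate $\hat g$ of the vector $g$, formed from its edits and conditional variances. Each unit costs at most $L$ per period, where $L=O(1/\varepsilon)$ for theorem 2 and we take $L=1$ for theorem 1. Hence $0\le\hat g_l\le U=(m+1)NTL/\varepsilon$.

Perform $R$ runs, updating $\nu$ by exponential weights with gains $\hat g$. The standard regret bound [2, theorem 2.2] gives, for every $l$,

$$\frac1R\sum_{j=1}^R\hat g^{(j)}_l\le\frac1R\sum_{j=1}^R\nu^{(j)}\cdot\hat g^{(j)}+U\sqrt{\frac{\log(m+1)}{2R}}.$$

Choose $R$ so that the last term is at most $\varepsilon$. On the real data, use $a(\nu^{(j)})$ with $j$ uniformly distributed. Since $\nu\le\mu/(1-\varepsilon)$, taking expectations gives $g_l\le r/(1-\varepsilon)+\varepsilon\le(1+3\varepsilon)r$ for $l=0,\dots,m$. □

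### 6.2 Comparison of score functions

One might try to repair the rule of [1] by computing the conditional variance correctly and retuning its threshold. This is not sufficient.

**Proposition 2.** *For every integer $M\ge2$ there is a survey with one total, whose units are independent Gaussian random walks observed with Gaussian errors, such that:*

*i) some strategy makes $2M^3$ edits and has mean squared error at most 2 in every period;*

*ii) every rule that edits a unit when its conditional variance exceeds a threshold $\Theta$, common to all units and periods, either makes at least $\lfloor M^4/3\rfloor$ edits or has time-averaged mean squared error at least $M/4$.*

*Proof.* Take $T=M^5$, unit weights and known initial values. One fast unit has step variance $M^{-2}$, and $M^2$ slow units have step variance $M^{-6}$. Make the reporting errors independent, with a variance so large that the following holds for all $u\le T$: the conditional variance $u$ periods after the last known value lies between $u/2$ and $u$ times the step variance.

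Editing the fast unit every $M^2$ periods and each slow unit every $M^4$ periods proves i).

If $\Theta\le1/M$, the threshold rule edits the fast unit at least once every $3M$ periods. If $\Theta>1/M$, it never edits a slow unit. Its error in period $t$ is then at least $t/(2M^4)$, whose average is at least $M/4$. □

## 7 Conclusions

When past data remain partly unedited, the current score alone can be a poor guide to selection. If an edit reveals the state of the unit, accumulating the score restores a factor 2 guarantee and needs no forecast of future periods. With conditional simulation, the factor can be brought arbitrarily close to one, with an effort that is polynomial in the horizon and whose degree does not depend on the accuracy.

The constant $f(\varepsilon)$ in our construction is far too large for production use. Theorem 2 is a result about complexity, and the accumulated score is the practical proposal, although we have not tested it on survey data. We have assumed a known model, exact edits and independent units. We have not obtained an approximation scheme for $d>1$.

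## References

[1] I. Arbués, M. González and P. Revilla. A class of stochastic optimization problems with application to selective data editing. Working Paper 02/2010, Instituto Nacional de Estadística, 2010.

[2] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[3] C. R. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. *J. Mach. Learn. Res.*, 20, 2019.

[4] D. R. Dooly, S. A. Goldman and S. D. Scott. On-line analysis of the TCP acknowledgment delay problem. *J. ACM*, 48:243–273, 2001.

[5] Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games Econom. Behav.*, 29:79–103, 1999.

[6] D. A. Goldberg and Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

[7] S. Guha, K. Munagala and P. Shi. Approximation algorithms for restless bandit problems. *J. ACM*, 58(1), 2010.

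[8] N. Immorlica, I. Kash and B. Lucier. Buying data over time: approximately optimal strategies for dynamic data-driven decisions. arXiv:2101.07304, 2021.

[9] A. R. Karlin, M. S. Manasse, L. Rudolph and D. D. Sleator. Competitive snoopy caching. *Algorithmica*, 3:79–119, 1988.

[10] M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.*, 49:193–208, 2002.

[11] A. Krause and C. Guestrin. Optimal value of information in graphical models. *J. Artificial Intelligence Res.*, 35:557–591, 2009.

[12] R. Levi, M. Pál, R. O. Roundy and D. B. Shmoys. Approximation algorithms for stochastic inventory control models. *Math. Oper. Res.*, 32:284–302, 2007.

[13] C. Lusena, J. Goldsmith and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *J. Artificial Intelligence Res.*, 14:83–103, 2001.
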